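# Bayesian Persuasion with Externalities: Approximate Stability against Negotiating Coalitions Is a Linear Program

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a principal who signals to agents with externalities when coalitions can deviate jointly. Shaki, Gan and Kraus (2025a) showed that this problem is NP-hard for coalitions of unbounded size, assuming that members learn nothing from each other's willingness to deviate. We let them learn. Members see each other's recommended actions and take turns saying, sincerely, whether they still want a proposed deviation, updating their beliefs after every answer. A policy is $\varepsilon$-stable if, when deviating costs $\varepsilon$, no proposal survives except with probability $\varepsilon$.

For semi-private and private signals in any finite game, we prove that the outcomes that are $\varepsilon$-stable for every $\varepsilon>0$ form an explicit polytope. If the number of actions is constant, or the game is in normal form, the optimum over this polytope can be computed in polynomial time for every coalition size. An $\varepsilon$-stable policy attaining it can be built in time polynomial in the input and $1/\varepsilon$. The same approximate task is NP-hard if signals are public or if members ignore each other's answers.

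## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow 2011), an informed principal commits to a signaling policy in order to steer uninformed agents. When the agents have externalities but deviate only one at a time, the attainable outcomes are the Bayes correlated equilibria (Bergemann and Morris 2016). The principal then solves a linear program (LP).

Joint deviations break this picture. Shaki, Gan and Kraus (2025a), henceforth SGK, showed that recommending actions is no longer enough. Their policies also send *blocking profiles*, which explain why each deviation fails. With constant numbers of agent types and actions, they gave polynomial-time algorithms for coalitions of constant size. They proved NP-hardness when the size is part of the input.

SGK's agents judge a deviation by the beliefs they held before it was proposed. However, a joint deviation needs consent, and consent is informative. An agent who hears that his partners want to go ahead should ask what they know. One might expect this to make the principal's problem harder, since entire belief hierarchies now matter. We show that, up to an arbitrarily small error in stability, it turns the problem back into an LP.

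### 1.1 Contributions and Technical Novelties

We model consent by a dialogue. A fixed joint deviation is proposed, and its members see each other's recommended actions. They answer sincerely and in turn until one of them leaves. Stability is approximate: deviating costs $\varepsilon$, and the policy may fail with probability $\varepsilon$.

- **Characterization.** For semi-private and private persuasion in any finite game, we determine the outcomes that are $\varepsilon$-stable for all $\varepsilon>0$ (Theorems 4.1 and 5.1). All deviations can be defeated together exactly when each can be defeated separately. We assume no dominance states, genericity, or richness of the prior.

- **Algorithms for all coalition sizes.** Suppose that the number of actions is constant or the game is in normal form. A polynomial-size LP then gives the limit of the optimal value as $\varepsilon\to0$. An $\varepsilon$-stable policy with that value can be built in time polynomial in the input and $1/\varepsilon$ (Theorems 4.3 and 5.1). The numbers of worlds and types are unrestricted.

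- **Learning is what makes the problem tractable.** The same approximate task is NP-hard, with three types and three actions, if members ignore each other's answers or if signals are public (Theorem 3.1).

The difficulty in persuading coalitions is that one belief must justify many refusals. Our policies instead send signals that, with high probability, change nobody's belief about the world. The reason to refuse a deviation emerges only while that deviation is being negotiated.

For a single deviation, a chain of ranks as in the electronic mail game achieves this. The agent with the lowest rank refuses, and refusal spreads up the chain. For many deviations, one cannot simply use many chains. An agent who starts one chain has unusual beliefs, so he also behaves unusually in the other negotiations, and this behavior can spread too.

Our main technical step is to construct signals that start one chain and have exactly no effect on the others. We build them from higher-order beliefs alone, in the given game, using events of arbitrarily small probability (Theorem 4.2).

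### 1.2 Motivating Examples

Consider firms that receive private advice from a regulator and then sound each other out about a joint departure from it. A firm whose rivals are eager may suspect that it would be the loser. Committee members who consider switching their votes together face the same inference. In both cases the principal's signals determine what can be inferred from a "yes".

### 1.3 Related Work

The closest work is SGK, from which we take the model of types, the three signaling channels, and the idea of lottery policies. Shaki, Gan and Kraus (2025b) study blocking pairs in matching markets, again without learning from consent. Our stability notion differs from theirs, so our algorithms are consistent with their hardness results.

Our dialogue extends the betting dialogue of Sebenius and Geanakoplos (1983) to coalitions. Volij (2000) used a related process to define a core. Other accounts of what coalitions can learn include Wilson (1978), Holmström and Myerson (1983), Dutta and Vohra (2005), and Bloch and Dutta (2009). Ortner and Chassang (2018) and von Negenborn and Pollrich (2020) deter collusion by making the colluders' monetary incentives private information. Our principal makes no payments.

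Chains of ranks come from Rubinstein (1989). Morris, Oyama and Takahashi (2024) use them to obtain a linear characterization of adversarial implementation in binary-action supermodular games with a dominance state. Our single-deviation argument is in their spirit. Controlling behavior through higher-order beliefs recalls Weinstein and Yildiz (2007), who assume a rich space of payoffs. It also recalls Geanakoplos and Polemarchakis (2023), who construct a prior that rationalizes one given dialogue. Here the game and the prior are fixed, and one policy must control all dialogues at once.

## 2 The Problem

An instance has a finite set $\Omega$ of worlds with prior $\mu$, and agents $N=\{1,\dots,n\}$ partitioned into types $T\in\mathcal T$. It also specifies an action set $A$ with $|A|\ge2$ and a maximum coalition size $d$.

The *profile* $\rho_{\mathbf a}$ of a joint action $\mathbf a\in A^n$ records the number $\rho_{\mathbf a}(T,a)$ of agents of type $T$ who play $a$. Let $P$ be the set of profiles. The agents' utilities $u_T(a,\rho\mid\omega)$ and the principal's utility $u_0(\rho\mid\omega)$ lie in $[0,1]$ and are given as tables. The game is in *normal form* if every type is a single agent.

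### 2.1 The Principal's Policy

A policy maps each world to a finitely supported distribution over pairs $(\mathbf a,\xi)$. Here $\mathbf a$ is the recommended joint action and $\xi=(\xi_i)_{i\in N}$ lists additional signals. Agent $i$ observes

- $s_i=(\mathbf a,\xi)$ in *public* persuasion;
- $s_i=(\mathbf a,\xi_i)$ in *semi-private* persuasion;
- $s_i=(a_i,\xi_i)$ in *private* persuasion.

The *outcome* of a policy is the joint distribution $x$ of $(\omega,\rho_{\mathbf a})$. The principal's utility is $\sum_{\omega,\rho}x(\omega,\rho)\,u_0(\rho\mid\omega)$.

### 2.2 Negotiation and Stability of the Policy

A *proposal* $\pi=(C,\mathbf b,\mathbf b')$ asks each member $i$ of a coalition $C$, with $1\le|C|\le d$, to switch from $b_i$ to $b'_i\ne b_i$. It is *available* if $\mathbf a_C=\mathbf b$.

A member of type $T$ has the *role* $(T,b_i,b'_i)$. The *shape* $\delta$ of the proposal counts its members in each role, and $R(\delta)$ is the set of roles that occur.

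Let $w_\delta(\rho)$ be the probability that a fixed proposal of shape $\delta$ is available at a uniformly random joint action with profile $\rho$. This is a ratio of products of falling factorials. The gain of role $r=(T,a,a')$ is

$$\Delta_{\delta,r}(\omega,\rho)=u_T(a',\rho\oplus\delta\mid\omega)-u_T(a,\rho\mid\omega),$$

where $\rho\oplus\delta$ is the profile after the switch. We set the gain to $0$ if $w_\delta(\rho)=0$.

An *agenda* is a commonly known infinite sequence of *rounds*. In each round every member speaks once, in an order that may vary between rounds. Each turn is a *step*.

**Definition 1 (Negotiation).** Fix a policy, a cost $\varepsilon\ge0$, a proposal of shape $\delta$, and an agenda. Let $E_0$ be the event that the proposal is available. At step $t$, the speaker $i$, whose role is $r$, *stays* if

$$\mathbb E\big[(\Delta_{\delta,r}(\omega,\rho_{\mathbf a})-\varepsilon)\,\mathbf 1_{E_{t-1}}\ \big|\ s_i\big]>0, \tag{1}$$

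and *leaves* otherwise. Let $E_t$ be the event that $E_{t-1}$ holds and the speaker stays. The proposal *succeeds* on $\bigcap_tE_t$.

**Definition 2 (Stable policy).** A policy is *$\varepsilon$-stable* if, at cost $\varepsilon$, the probability that some proposal succeeds under some agenda is at most $\varepsilon$.

As in SGK, each proposal is evaluated by itself, assuming that non-members follow their recommendations. Members make no transfers and do not exchange the signals $\xi_i$.

We say that members *do not learn* if $E_{t-1}$ is replaced by $E_0$ in (1). For $\varepsilon=0$ and public or semi-private signals, this is SGK's stability notion. In private persuasion our members also learn each other's recommendations, through $E_0$.

### 2.3 An Example

There are two agents and two equally likely worlds $\omega_1,\omega_2$. The principal wants both agents to *wait*. Before rescaling, the payoffs are as follows.

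- If both wait, both get $0$.
- If one waits, the other may *bet* on a world. The bettor gets $1$ if he is right and $-1$ otherwise.
- If both *collude*, agent $i$ gets $-1$ in $\omega_i$ and $3$ in the other world.
- All other payoffs are $-1$.

Consider semi-private signals. To deter bets, each agent's posterior must be uniform. Then both want to collude, and neither learns anything from the other's consent. So no $0$-stable policy ever recommends that both wait.

Now recommend waiting, and draw $U$ uniformly from $\{1,\dots,L\}$. In $\omega_i$, send $U$ to agent $i$ and $U+1$ to the other agent. The signals $2,\dots,L$ leave the posterior uniform, so a bet is attractive only with probability $2/L$.

Collusion always fails. An agent holding $1$ knows that he would lose, and leaves. An agent holding $2$ whose partner has stayed infers that the partner holds $3$. So he would lose too, and he leaves. The argument continues up the chain.

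## 3 Public Persuasion

Under public signals, all members have the same information and their answers reveal nothing. The problem is then hard even approximately, as it is whenever members do not learn. This strengthens the hardness theorem of SGK to our approximate notion. All proofs are in the appendix.

**Theorem 3.1.** *Consider public persuasion, or semi-private or private persuasion in which members do not learn. Let $|\mathcal T|=|A|=3$, $d=n$, and $\varepsilon=1/(5|\Omega|)$. It is NP-hard to distinguish the following cases:*

1. *some $0$-stable policy has utility $1$;*
2. *every $\varepsilon$-stable policy has utility at most $\varepsilon$.*

## 4 Semi-private Persuasion

### 4.1 Characterizing Stable Outcomes

A proposal fails when some member leaves, and that member does not expect to gain. Let $y_{\delta,r}(\omega,\rho)$ be the part of the probability $x(\omega,\rho)$ in which this member has role $r$. This suggests the following constraints, for all $\omega$, $\rho$, shapes $\delta$, and $r\in R(\delta)$:

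$$x,y\ge0,\qquad\sum_{\rho}x(\omega,\rho)=\mu(\omega),\qquad\sum_{r\in R(\delta)}y_{\delta,r}(\omega,\rho)=x(\omega,\rho), \tag{2}$$

$$\sum_\omega y_{\delta,r}(\omega,\rho)\,\Delta_{\delta,r}(\omega,\rho)\le0. \tag{3}$$

The constraints for $\delta$ are necessary even for defeating the proposals of that shape alone. The theorem says that combining the shapes imposes nothing further.

**Theorem 4.1.** *In semi-private persuasion, the following are equivalent for a distribution $x$ on $\Omega\times P$.*

1. *For every $\varepsilon>0$, $x$ is the outcome of an $\varepsilon$-stable policy.*
2. *$x$ is a limit of outcomes of $\varepsilon_k$-stable policies with $\varepsilon_k\to0$.*
3. *Some $y$ satisfies (2) and (3).*

*In the first statement, the policy can be chosen so that, with probability at least $1-\varepsilon$, the additional signals change no agent's posterior on $(\omega,\mathbf a)$.*

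The result has a simple geometric form. Fix $\rho$, and let $\mathcal K_\delta$ be the set of beliefs at which some role in $\delta$ does not gain. Compare the beliefs, conditional on $\rho$, at which $\rho$ can be sustained:

$$\text{public: }\ \operatorname{conv}\Big(\bigcap_\delta\mathcal K_\delta\Big),\qquad\qquad\text{semi-private: }\ \bigcap_\delta\operatorname{conv}(\mathcal K_\delta).$$

The first set is for exact stability and the second is for $\varepsilon\to0$. Negotiation lets the principal exchange the intersection and the convex hull.

### 4.2 Unraveling All Proposals at Once

We derive sufficiency from a statement that does not mention games. Let $I$ be a finite set of players, and let $Z$ be a finite set of states with a full-support prior $p$.

A *deal* $\pi$ has a nonempty set $C_\pi\subseteq I$ of members and a gain vector $g_i^\pi\in[-1,1]^Z$ for each member. An *information structure* is a joint distribution of a state $z\sim p$ and one private signal per player. Deals are negotiated as in Definition 1, with $E_0$ the sure event and $g_i^\pi(z)$ in place of the net gain.

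**Definition 3.** A deal is *contested* if $p\cdot g_i^\pi>0$ for all its members. It is *$\gamma$-vetoable* if there are $V\subseteq C_\pi$ and vectors $\nu_i\in\mathbb R_{\ge0}^Z$ such that

$$\sum_{i\in V}\nu_i=p\qquad\text{and}\qquad(\nu_i+\gamma p)\cdot g_i^\pi<0\quad\text{for all }i\in V.$$

An *extension* of a deal adds zero or more members, each with the gain vector of an existing member.

**Theorem 4.2.** *Let $\varepsilon,\gamma\in(0,1)$, and let $\Pi$ be a finite list of deals in which every contested deal is $\gamma$-vetoable. There is an information structure with an event of probability at least $1-\varepsilon$ on which:*

1. *every extension of every deal in $\Pi$ fails under every agenda;*
2. *every player's posterior on $Z$ equals $p$.*

*Suppose that the data, including the vectors $\nu_i$, are given as rationals. Then the structure can be built, and sampled given $z$, in expected time polynomial in the input size, $1/\varepsilon$ and $1/\gamma$. The number of rounds in the first item is also polynomial in these quantities.*

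The proof first sorts the deals into classes, using beliefs that separate each class from all later ones. From these beliefs it builds rare signals whose holders leave every class but one. Each class then receives its own chain of ranks.

A player at the bottom of a chain believes that he is probably in a losing state and faces partners with those rare signals. In a negotiation of his own class, these partners stay, so he leaves. In any other class they would already have left. Their continued presence rules out his unusual belief, and he acts like an ordinary player.

### 4.3 Computing an Optimal Policy

Let $\mathrm{OPT}_\varepsilon$ be the supremum of the principal's utility over $\varepsilon$-stable policies. Let $v^*$ be the maximum of $\sum x(\omega,\rho)u_0(\rho\mid\omega)$ subject to (2) and (3).

**Theorem 4.3.** *Suppose that $|A|$ is constant or the game is in normal form, and let $d$ be part of the input. The LP has polynomial size. If it is infeasible, there is no $\varepsilon$-stable policy for any sufficiently small $\varepsilon$. Otherwise $v^*=\lim_{\varepsilon\to0}\mathrm{OPT}_\varepsilon$, and $v^*$ is at least the utility of every $0$-stable policy.*

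*In the feasible case, an $\varepsilon$-stable policy with utility $v^*$ can be built and sampled in expected time polynomial in the input size and $1/\varepsilon$. With probability at least $1-\varepsilon$, all its negotiations end within polynomially many rounds.*

This is a bicriteria guarantee: we match $v^*$, which may be less than $\mathrm{OPT}_\varepsilon$ for a fixed $\varepsilon$. Section 2.3 shows that $v^*$ need not be attainable with $\varepsilon=0$.

## 5 Private Persuasion

In private persuasion the members do not observe the profile, so their constraints are pooled across profiles. For all $\delta$ and $r\in R(\delta)$, we replace (3) by

$$\sum_{\omega,\rho}w_\delta(\rho)\,y_{\delta,r}(\omega,\rho)\,\Delta_{\delta,r}(\omega,\rho)\le0. \tag{4}$$

**Theorem 5.1.** *Theorems 4.1 and 4.3 hold for private persuasion, with (4) in place of (3) and under the same assumptions.*

For a fixed $x$, the minimax theorem eliminates $y$. An outcome is attainable in the sense of Theorem 4.1 if and only if

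$$\mathbb E_{(\omega,\rho)\sim x}\Big[w_\delta(\rho)\min_{r\in R(\delta)}\lambda_r\Delta_{\delta,r}(\omega,\rho)\Big]\le0\qquad\text{for all }\delta\text{ and all }\lambda\ge0.$$

For $d=1$, these are the obedience constraints of Bayes correlated equilibrium, averaged within each type.

## 6 Conclusion

When coalition members learn from each other's consent, approximately stable persuasion has a linear description in both the semi-private and private cases. With a constant number of actions or a normal-form game, it is tractable for every coalition size.

Our construction uses both an event of small probability on which stability may fail and the assumption that members answer sincerely. We do not determine the complexity of exact stability under negotiation. Nor do we treat members who answer strategically or exchange their signals.

## References

Bergemann, D.; and Morris, S. 2016. Bayes correlated equilibrium and the comparison of information structures in games. *Theoretical Economics* 11.

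Bloch, F.; and Dutta, B. 2009. Correlated equilibria, incomplete information and coalitional deviations. *Games and Economic Behavior* 66.

Dutta, B.; and Vohra, R. 2005. Incomplete information, credibility and the core. *Mathematical Social Sciences* 50.

Geanakoplos, J.; and Polemarchakis, H. 2023. Rational dialogues. arXiv:2305.10164.

Holmström, B.; and Myerson, R. 1983. Efficient and durable decision rules with incomplete information. *Econometrica* 51.

Kamenica, E.; and Gentzkow, M. 2011. Bayesian persuasion. *American Economic Review* 101.

Morris, S.; Oyama, D.; and Takahashi, S. 2024. Implementation via information design in binary-action supermodular games. *Econometrica* 92.

Ortner, J.; and Chassang, S. 2018. Making corruption harder: Asymmetric information, collusion, and crime. *Journal of Political Economy* 126.

Rubinstein, A. 1989. The electronic mail game: Strategic behavior under "almost common knowledge". *American Economic Review* 79.

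Schaefer, T. 1978. The complexity of satisfiability problems. In *STOC*.

Sebenius, J.; and Geanakoplos, J. 1983. Don't bet on it: Contingent agreements with asymmetric information. *Journal of the American Statistical Association* 78.

Shaki, J.; Gan, J.; and Kraus, S. 2025a. Bayesian persuasion with externalities: Exploiting agent types. In *AAAI*.

Shaki, J.; Gan, J.; and Kraus, S. 2025b. Persuading stable matching. arXiv:2511.04846.

Volij, O. 2000. Communication, credible improvements and the core of an economy with asymmetric information. *International Journal of Game Theory* 29.

von Negenborn, C.; and Pollrich, M. 2020. Sweet lemons: Mitigating collusion in organizations. *Journal of Economic Theory* 189.

Weinstein, J.; and Yildiz, M. 2007. A structure theorem for rationalizability with application to robust predictions of refinements. *Econometrica* 75.

Wilson, R. 1978. Information, efficiency, and the core of an economy. *Econometrica* 46.

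## A Omitted Proofs

### A.1 Proof of Theorem 3.1

We reduce from Not-All-Equal 3SAT, which is NP-complete (Schaefer 1978). Like SGK, we encode constraints on beliefs by counts in the profile.

Let there be $m$ variables. The worlds are the $2m$ literals, with a uniform prior, so $\varepsilon=1/(10m)$. Call a set of literals *required* if it is a clause, a clause with all its literals negated, or a pair $\{\ell,\neg\ell\}$. List the following pairs of vectors in $[-1,1]^\Omega$ as $(f_{t,1},f_{t,2})$, for $t=0,\dots,F$:

- $(\frac1m\mathbf 1-\mathbf 1_S,\ \mathbf 1)$ and $(\mathbf 1,\ \frac1m\mathbf 1-\mathbf 1_S)$ for each required set $S$;
- $(\mathbf 1_{\{\ell\}},\mathbf 1_{\{\neg\ell\}})$ for each literal $\ell$.

There are two *judges*, each of his own type, and $F$ agents of a third type. The actions are $0,1,2$. In the *target* profile everyone plays $0$ and gets $1/2$. The principal gets $1$ there and $0$ elsewhere.

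In profile $\rho_t$, the judges and $t$ other agents play $1$, and the rest play $2$. Judge $j$ gets $(1+f_{t,j}(\omega))/2$, and the other agents get $1$. In all remaining profiles every agent gets $0$.

Suppose that a not-all-equal assignment exists. Always recommend the target, and announce to everyone whether the literal $\omega$ is true. The posterior $q$ is uniform on the true literals or on the false ones. So $q(S)\ge1/m$ for every required $S$, and $q(\ell)q(\neg\ell)=0$ for every $\ell$. Each move to a profile $\rho_t$ is refused by a judge, and all other moves are unprofitable. The policy is $0$-stable and has utility $1$.

Conversely, consider a realization at which the target is recommended and no proposal succeeds at cost $\varepsilon$. A move to $\rho_t$ involves all agents, so it is available exactly when the target is recommended. Let $q_j$ be judge $j$'s belief given his signal and this event.

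For each $t$, some judge has $q_j\cdot f_{t,j}\le2\varepsilon$. Hence $q_j(S)\ge1/m-2\varepsilon=8\varepsilon$ for both judges and all required $S$. Each variable therefore has a literal $\ell$ with $q_2(\neg\ell)>2\varepsilon$, which forces $q_1(\ell)\le2\varepsilon$. Declare one such literal false for each variable.

Three false literals have $q_1$-probability at most $6\varepsilon$. So every clause and every negated clause contains a true literal. Consequently, if no not-all-equal assignment exists, an $\varepsilon$-stable policy recommends the target with probability at most $\varepsilon$. ∎

### A.2 Proof of Theorem 4.2

Throughout, "deal" means an extension of a deal in $\Pi$. If no deal is contested, constant signals suffice. Assume otherwise.

#### Sorting the deals into classes

A *test* $k$ consists of a set $C_k\subseteq I$ and beliefs $q_i^k\in\Delta(Z)$ for $i\in C_k$. A deal $\pi$ *passes* the test if $C_k\subseteq C_\pi$ and $q_i^k\cdot g_i^\pi<0$ for all $i\in C_k$. Its *class* is the first test that it passes.

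**Lemma A.1.** *One can find in polynomial time $K\le|\Pi|$ tests such that every contested deal has a class. Each test $k$ comes with a set $V_k\subseteq C_k$, $|V_k|\ge2$, and nonnegative vectors $(\nu_i^k)_{i\in V_k}$ summing to $p$. Every contested deal $\pi$ of class $k$ satisfies*

$$(\nu_i^k+\gamma p)\cdot g_i^\pi<0\quad\text{and}\quad\nu_j^k\cdot g_i^\pi>0\qquad\text{for all distinct }i,j\in V_k. \tag{5}$$

*Proof.* In this proof, rescale every gain vector of a contested deal so that $p\cdot g=1$. Let $G(\pi)$ be the set of rescaled vectors of $\pi$. Extensions do not change this set. For a finite set $G$ of such vectors, let

$$Q(G)=\{q\in\Delta(Z):q\cdot g\ge0\text{ for all }g\in G\}.$$

*Separation.* Suppose that $G_0\subseteq G$ and $Q(G)\ne Q(G_0)$. We claim that there are $g\in G\setminus G_0$ and a belief $q$ with $q\cdot g<0$ and $q\cdot g'\ge0$ for all other $g'\in G$.

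The prior is interior to $Q(G_0)$ relative to the simplex, so $Q(G_0)\setminus Q(G)$ has nonempty relative interior. Choose $q_0$ in it so that the numbers $q_0\cdot g$, $g\in G$, are distinct. Along the segment from $p$ to $q_0$, all these products start at $1$. Exactly one becomes negative first, and it does not belong to $G_0$. Take $q$ just beyond that point. Such a pair $(g,q)$ can be found by solving one LP per candidate $g$.

*Creating the tests.* Let $\mathcal L$ initially contain the contested deals of $\Pi$. While $\mathcal L$ is nonempty, run the following phase, starting from $G_0=\emptyset$.

Let $\mathcal L'=\{\pi\in\mathcal L:G(\pi)\supseteq G_0\}$ and $G=\bigcup_{\pi\in\mathcal L'}G(\pi)$. If $Q(G)\ne Q(G_0)$, add the vector given by separation to $G_0$, record its belief, and repeat. The set $\mathcal L'$ stays nonempty. The phase stops with recorded pairs $(g_1,q_1),\dots,(g_h,q_h)$ and $Q(G)=Q(G_0)$.

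For each $\pi\in\mathcal L'$, choose members $i_1,\dots,i_h$ whose vectors are $g_1,\dots,g_h$. Create a test with these members and the beliefs $q_1,\dots,q_h$. Then remove $\mathcal L'$ from $\mathcal L$.

*The vectors $\nu_i^k$.* Consider the test created for $\pi$, and a vector $\nu_i$ witnessing that $\pi$ is $\gamma$-vetoable. The belief proportional to $\nu_i+\gamma p$ lies outside $Q(G)=Q(G_0)$. So $(\nu_i+\gamma p)\cdot g_t<0$ for some $t$. Give $\nu_i$ to member $i_t$.

Since $p\cdot g_t>0$, the sum $\nu$ given to any recipient $i_t$ satisfies $(\nu+\gamma p)\cdot g_t<0$. Next, while one recipient's sum has a nonpositive product with another's gain vector, transfer that sum to the latter. This preserves the inequality. Let $V_k$ be the final set of recipients. Then (5) holds for the vectors $g_1,\dots,g_h$. Also $|V_k|\ge2$, since $(p+\gamma p)\cdot g_t>0$.

*Classes.* Let $\pi'$ extend a contested $\pi\in\Pi$. It passes the test created for $\pi$. Consider the first test it passes, with members $i_1,\dots,i_h$. The deal $\pi$ was still in $\mathcal L$ during the phase that created this test.

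We show by induction on $t$ that the vector of $i_t$ in $\pi'$ is $g_t$. If $G(\pi)\supseteq\{g_1,\dots,g_{t-1}\}$, that vector belongs to the set $G$ from which $g_t$ was chosen. It has a negative product with $q_t$, so it equals $g_t$. Thus (5) holds for $\pi'$. ∎

#### The information structure

We return to the original gain vectors. Let $\beta\in(0,1]$ be the least nonzero value of $|q\cdot g|$, where $q$ ranges over $p$ and the test beliefs, and $g$ over all gain vectors. Set

$$\theta=\frac{\beta}{K+3},\qquad\kappa=\frac\varepsilon4\min_zp(z),\qquad H_1=2K|I|,\qquad H=(2K+H_1+1)|I|.$$

The structure is a mixture of script layers, a main event, seed layers, and a remainder. A *layer* is an event with a specified mass, state distribution, and signal for each player.

**Scripts.** A *script* of player $i$ is a signal defined by a list of *entries* $(q,\mathbf s)$. Here $q$ is a belief and $\mathbf s$ assigns a script to each other player. Each entry creates a layer in which the state has distribution $q$, player $i$ receives the script being defined, and the others receive $\mathbf s$.

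We write $\circ$ for concatenation of lists. A script symbol without a subscript denotes the profile of such scripts. Define the following, in order.

1. Let $c_i^0=[(p,c^0)]$. These scripts share a single layer.

2. For $k=1,\dots,K$, first define, for every $i\in C_k$,
$$\tilde c_i^k=[(q_i^k,c^{k-1})]\circ c_i^{k-1}.$$
Then define, for every $i\in C_k$,
$$c_i^k=\big[(p,c^{k-1,j}):j\in C_k\setminus\{i\}\big]\circ\tilde c_i^k,$$
where $c^{k-1,j}$ is $c^{k-1}$ with $j$'s script replaced by $\tilde c_j^k$. For $i\notin C_k$, let $c_i^k$ be the same signal as $c_i^{k-1}$.

3. Let $m_i^0=c_i^K$, and let $m_i^t=[(p,m^{t-1})]\circ m_i^{t-1}$ for $t=1,\dots,H$.

4. For $k=1,\dots,K$, let
$$\hat c_i^k=\big[(p,m^{H_1}),\ (\hat q^K,c^{K-1}),\ \dots,\ (\hat q^1,c^0)\big].$$
Here $\hat q^{h}=q_i^{h}$ if $h\ne k$ and $i\in C_h$, and $\hat q^h=p$ otherwise.

Number the layers $e=0,\dots,M-1$ in order of definition, following list order within each script. Give layer $e$ mass $\kappa\theta^e$. The number $M$ is polynomial in $K$ and $|I|$.

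**The main event.** Let $\eta=1/\lceil\max\{1/\gamma,6K/\varepsilon\}\rceil$. Let $\psi(u)$ be the distribution proportional to $(1+\eta)^u$ on $\{0,\dots,L\}$, and put $\psi(-1)=0$. Choose $L$ as the least integer with

$$(1+\eta)^{-L}\le\min\Big\{\eta,\ \frac{\kappa\theta^{M+2}}{2K|I|}\Big\}. \tag{6}$$

Then $L$ is polynomially bounded, and $\psi(0)$ is at most the right side of (6). Summing increments gives $\psi(L)\le\psi(0)+\eta\le2\eta$.

The main event has mass $1-\varepsilon/2$ and state distribution $p$. Given $z$, do the following independently for each $k$.

- Draw a *vetoer* $v_k\in V_k$, choosing $i$ with probability $\nu_i^k(z)/p(z)$.
- Independently draw $U_k\sim\psi$. If $U_k<L$, set $U_k'=U_k+1$. If $U_k=L$, set $U_k'=u$ with probability $(\psi(u)-\psi(u-1))/\psi(L)$.
- Give rank $U_k$ to the vetoer and rank $U'_k$ to every other player in $V_k$.

Player $i$ receives his *rank vector* $\mathbf r=(r_k)_{k:\,i\in V_k}$, which may be empty. Both $U_k$ and $U_k'$ have distribution $\psi$. Hence, within the main event, the coordinates of one player's rank vector are independent of each other and of $z$. Let $\Psi(\mathbf r)=(1-\varepsilon/2)\prod_k\psi(r_k)$ be the mass of $\mathbf r$ in the main event.

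**Seed layers.** For every $k$, every $i\in V_k$, and every rank vector $\mathbf r$ of $i$ with $r_k=0$, add two layers in which $i$ receives $\mathbf r$:

- a *guard*, with mass $\theta^{-2}\Psi(\mathbf r)$, state distribution $p$, and scripts $m^H$ for the others;
- a *trigger* for $k$, with mass $\theta^{-1}\Psi(\mathbf r)$, state distribution $q_i^k$, and scripts $\hat c^k$ for the others.

By (6), the seed layers have total mass at most $2K|I|\theta^{-2}\psi(0)\le\kappa\theta^M$.

**The remainder.** Script and seed layers together have mass at most $2\kappa=\frac\varepsilon2\min_zp(z)$. So we can add one last layer that makes the state marginal exactly $p$. In it, every player receives a signal used nowhere else.

All probabilities have polynomial bit length. Grouping the seed layers by $k$, $i$ and kind leaves polynomially many components, each of which is easy to sample given $z$.

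#### How scripts behave

Fix a deal and an agenda, and write $g_i$ for the gains. The *score* of a signal $s$ of member $i$ at step $t$ is

$$\mathbb E\big[g_i(z)\,\mathbf 1\{s_i=s\}\,\mathbf 1\{\text{no other member's signal has left before step }t\}\big].$$

The signal *leaves* at the first turn of $i$ at which its score is not positive. This defines leaving steps for all signals by induction on $t$. The deal fails exactly when some member holds a signal that leaves.

An entry or layer of member $i$ is *alive* if none of the scripts it assigns to other members has left. Otherwise it is *dead*. The *sign* of a list is the sign of $q\cdot g_i$ for its first alive entry with $q\cdot g_i\ne0$, when there is one.

**Lemma A.2.** *Whenever the list of a script has a sign, the script's score has that sign.*

*Proof.* Let the entry determining the sign be layer $e$. Earlier layers containing this script are its own, and they contribute zero. Layer $e$ contributes at least $\kappa\theta^e\beta$ in absolute value. All later script layers and all seed layers have total mass less than $2\kappa\theta^{e+1}<\kappa\theta^e\beta$. ∎

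**Lemma A.3.** *Let the deal be contested and of class $\ell$, and let $i$ be a member.*

*(a) If $k<\ell$, then $c_i^k$ is always positive. If $k\ge\ell$ and $i\in C_\ell$, it is negative from round $2k$ on.*

*(b) The script $m_i^t$ does not leave in the first $t$ steps. If $i\in C_\ell$, it is negative from round $2K+t$ on. If it has left, so has $m_i^{t'}$ for every $t'<t$.*

*(c) The script $\hat c_i^\ell$ is always positive. If $k\ne\ell$ and $i\in C_\ell$, then $\hat c_i^k$ leaves within the first $H$ steps.*

*Proof.* We repeatedly use that $C_\ell$ contains at least two members, and that entries with belief $p$ have positive gain.

(a) Induction on steps shows that the scripts $c^0$ never leave. We now use induction on $k$, and may assume $i\in C_k$.

Suppose that $k<\ell$. The deal fails test $k$, so some $j\in C_k$ is not a member or has $q_j^k\cdot g_j\ge0$. In the latter case $\tilde c_j^k$ is always positive. If $j=i$, then $c_i^k$ consists of entries with belief $p$ followed by a positive list. If $j\ne i$, its entry $(p,c^{k-1,j})$ is always alive and is preceded only by entries with belief $p$. Either way, $c_i^k$ is positive.

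Suppose that $k=\ell$. The scripts $c^{k-1}$ never leave. So for every $j\in C_k$, the script $\tilde c_j^k$ is always negative and leaves in round $1$. From round $2$ on, the entries of $c_i^k$ preceding the list $\tilde c_i^k$ are dead, so $c_i^k$ is negative.

Suppose that $k>\ell$ and $i\in C_\ell$. For all $j\in C_\ell$, the script $c_j^{k-1}$ leaves by round $2k-2$. So for $j\in C_\ell\cap C_k$, the first entry of $\tilde c_j^k$ is dead from round $2k-1$ on, and this script leaves by that round. Fix $j\in C_\ell\setminus\{i\}$. Every entry of $c_i^k$ preceding the list $c_i^{k-1}$ gives $j$ either $c_j^{k-1}$ or $\tilde c_j^k$. These entries are therefore dead from round $2k$ on, and $c_i^k$ is negative.

(b) We show by induction on the step $s$ that no script $m_j^t$ with $t\ge s$ leaves by step $s$. Its first entry $(p,m^{t-1})$ is alive through step $s$ by the induction hypothesis, so it is positive.

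The second claim follows from (a) by induction on $t$. From round $2K+t$ on, the first entry of $m_i^t$ is dead and the rest of its list is negative.

For the third claim, $m_i^t$ consists of entries with belief $p$ followed by the list $m_i^{t'}$. So it can be negative only when that list is negative.

(c) By (a), the entry $(\hat q^\ell,c^{\ell-1})$ is always alive, and the entries $(\hat q^h,c^{h-1})$ with $h>\ell$ are dead after round $2K$. By (b), the first entry is alive throughout the first $2K$ rounds, which take at most $H_1$ steps. Thus the first alive entry is always $(p,m^{H_1})$ or $(\hat q^\ell,c^{\ell-1})$.

If $k=\ell$, both have belief $p$. If $k\ne\ell$ and $i\in C_\ell$, the second has negative gain, and the first is dead from round $2K+H_1+1$ on. That round ends by step $H$. ∎

#### How rank vectors behave

Consider a rank vector $\mathbf r$ with a zero coordinate, held by a member with $p\cdot g_i>0$. While his guards are alive, its score is at least

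$$\Psi(\mathbf r)\big(\beta\theta^{-2}-K\theta^{-1}-1\big)>0. \tag{7}$$

The next lemma shows that the chains do not interfere.

**Lemma A.4.** *Let the deal be contested and of class $\ell$. The leaving step of a member's rank vector depends only on $r_\ell$, and is the same for all his rank vectors if he is outside $V_\ell$. Vectors with $r_\ell=0$ leave by round $B=2K+H+1$. From that round on, every other vector has a score equal to the contribution of the main event.*

*Proof.* We use induction on steps. Suppose that leaving has so far depended only on the $\ell$-th ranks. A player's other coordinates are independent of $(z,v_\ell,U_\ell,U'_\ell)$. So the main event contributes $\Psi(\mathbf r)\,\varphi_i(r_\ell)$ to the score of $\mathbf r$, for a function $\varphi_i$ that depends on the step and is constant if $i\notin V_\ell$.

All guards of $i$ assign the same scripts to the others, so they die together. If they are dead, more than $H$ steps have passed, by Lemma A.3(b). By Lemma A.3(c), his triggers for $k\ne\ell$ are then dead, while his triggers for $\ell$ are alive. So a vector with $r_\ell=0$ has score at most

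$$\Psi(\mathbf r)(1-\beta\theta^{-1})<0,$$

and every other vector has score exactly $\Psi(\mathbf r)\varphi_i(r_\ell)$. Thus, once the speaker's guards are dead, his decision depends only on $r_\ell$.

Let $s$ be the first step at which any rank vector leaves. Up to and including step $s$, we have $\varphi_i=p\cdot g_i>0$. By (7), a speaker's vector leaves during this period exactly when his guards are dead and $r_\ell=0$. This also depends only on $r_\ell$.

It remains to show that all guards are dead after step $s$. The speaker $i$ at that step belongs to $V_\ell$, and some other member's script $m_j^H$ has already left. By Lemma A.3(b), every $m_j^t$ with $t\le H$ has left. So all entries of $m_i^H$ preceding the list $c_i^K$ are dead. That list is negative because $s>H$. Hence $m_i^H$ leaves by step $s$. Two different members' scripts $m^H$ have now left, which kills every guard.

Finally, Lemma A.3(b) shows that all guards are dead after round $2K+H$. This gives the claims about round $B$. ∎

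#### Completing the proof

Let $\mathcal G$ be the part of the main event in which $0<U_k<L$ for all $k$. Its complement has probability at most

$$\varepsilon/2+K(\psi(0)+\psi(L))\le\varepsilon/2+3K\eta\le\varepsilon.$$

On $\mathcal G$ no rank is zero. Rank vectors without a zero occur only in the main event, so every posterior is $p$.

*Contested deals.* Let the class be $\ell$, and write $\nu_i=\nu_i^\ell$. For $u<L$, let *cell* $(i,u)$ be the part of the main event with $v_\ell=i$ and $U_\ell=u$. By Lemma A.4, the negotiation takes the same course throughout a cell. We show by induction on $u$ that in every cell $(i,u)$ someone leaves by round $B+u$. Lemma A.4 gives the case $u=0$.

Let $0<u<L$, and suppose that nobody has left in cell $(i,u)$ when $i$ speaks in round $B+u$. Player $i$ has rank $u$ in three kinds of events:

- cell $(i,u)$;
- cells $(j,u-1)$ with $j\ne i$;
- events with $v_\ell=j\ne i$, $U_\ell=L$ and $U_\ell'=u$.

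In the second kind someone has left, by induction. It was another member, since $i$'s rank $u$ has not left. Events of the third kind have nonnegative contributions by (5), so including all of them gives an upper bound:

$$\begin{aligned}
\psi(u)\,\varphi_i(u)&\le\psi(u)\,\nu_i\cdot g_i+\big(\psi(u)-\psi(u-1)\big)(p-\nu_i)\cdot g_i\\
&=\psi(u-1)\,(\nu_i+\eta p)\cdot g_i<0.
\end{aligned}$$

The last inequality uses (5), $\eta\le\gamma$, and $p\cdot g_i>0$. So $i$ leaves. On $\mathcal G$, the deal therefore fails within $B+L$ rounds.

*Other deals.* Let $s\le|I|$ be the first step whose speaker $i$ has $p\cdot g_i\le0$. The first induction in Lemma A.3(b) uses only that the speakers so far have $p\cdot g_j>0$. So no script $m_j^H$ leaves before step $s$.

By (7) and induction on steps, no rank vector leaves before step $s$ either. At step $s$, every rank vector of $i$ without a zero has score $\Psi(\mathbf r)\,p\cdot g_i\le0$, and leaves. So the deal fails on $\mathcal G$ in the first round. ∎

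### A.3 Proofs of Theorems 4.1, 4.3 and 5.1

We treat the two channels together. The first statement of Theorem 4.1 clearly implies the second.

**Necessity of the constraints.** Take an $\varepsilon$-stable policy with outcome $x$, and fix a shape $\delta$. Fix an agenda for each proposal of that shape. Draw one of these proposals uniformly, independently of the world and the signals.

Type-preserving permutations act transitively on these proposals and on the joint actions with a given profile. Hence, at any joint action with profile $\rho$, the random proposal is available with probability $w_\delta(\rho)$.

If it is available, *charge* it to the role of the first member who leaves, or to a fixed role if it succeeds. When $w_\delta(\rho)>0$, define

$$y_{\delta,r}(\omega,\rho)=\frac{\Pr(\omega,\ \rho_{\mathbf a}=\rho,\ \text{available and charged to }r)}{w_\delta(\rho)}.$$

When $w_\delta(\rho)=0$, give all of $x(\omega,\rho)$ to one role. Then (2) holds.

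Fix a proposal and a step $t$ whose speaker $i$ has role $r$. The event $F_t=E_{t-1}\setminus E_t$ is the intersection of $E_{t-1}$ with the event that $s_i$ violates (1). So

$$\mathbb E[\Delta_{\delta,r}\mathbf 1_{F_t}]\le\varepsilon\Pr(F_t).$$

The events $F_t$ are disjoint. The success event has probability at most $\varepsilon$, and gains are at most $1$. Summing over steps and averaging over proposals shows that the left side of (4) is at most $2\varepsilon$.

In the semi-private case, $s_i$ determines $\rho_{\mathbf a}$, so the argument applies to each profile separately. The left side of (3), multiplied by $w_\delta(\rho)$, is then at most $2\varepsilon$.

Since $x$ and $y$ are bounded, passing to a convergent subsequence shows that the second statement implies the third.

**Sufficiency in the private case.** Let $(x,y)$ satisfy (2) and (4), and let $\varepsilon\in(0,1)$. We apply Theorem 4.2 with $Z=\operatorname{supp}(x)$, $p=x$, and $I=N\times A$. Define

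$$g_{\delta,r}(\omega,\rho)=\tfrac12\,w_\delta(\rho)\big(\Delta_{\delta,r}(\omega,\rho)-\varepsilon\big).$$

A proposal $(C,\mathbf b,\mathbf b')$ of shape $\delta$ corresponds to the deal with members $(i,b_i)$, $i\in C$. A member with role $r$ has gain vector $g_{\delta,r}$.

Let $\Pi$ consist of the deals obtained from these by keeping one member per role, with gain vectors unchanged. Every proposal corresponds to an extension of a deal in $\Pi$.

We check that the contested deals are $\gamma$-vetoable for $\gamma=\varepsilon^2/(4n^2)$. Fix one, and drop $\delta$ from the notation. Put $W=p\cdot w>0$ and $W_r=y_r\cdot w$. By (4),

$$y_r\cdot g_r\le-\varepsilon W_r/2.$$

Some role $r^*$ has $W_{r^*}\ge W/n$. Discard each role with $W_r<\varepsilon W/(2n^2)$, adding its vector $y_r$ to that of $r^*$. Call the resulting vectors $\nu_r$. Since $g_r\le w/2$ coordinatewise,

$$\nu_{r^*}\cdot g_{r^*}\le-\frac{\varepsilon W}{2n}+\frac{\varepsilon W}{4n}\le-\gamma W.$$

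Every other retained role also has $\nu_r\cdot g_r\le-\gamma W$. As $p\cdot g_r\le W/2$, the deal is $\gamma$-vetoable.

The policy is as follows. Given $\omega$, draw $\rho$ according to $x$. Draw signals for all players in $I$ from the structure of Theorem 4.2, conditional on $z=(\omega,\rho)$. Independently, draw $\mathbf a$ uniformly among the joint actions with profile $\rho$, as in SGK's lottery policies. Send agent $i$ the action $a_i$ and the signal of player $(i,a_i)$.

The outcome is $x$. Conditional on $z$ and all players' signals, a proposal of shape $\delta$ is available with probability $w_\delta(\rho)$. By induction on steps, the expectation in (1) therefore has the same sign as the corresponding score in the deal. So no proposal succeeds on $\mathcal G$, and the policy is $\varepsilon$-stable.

On $\mathcal G$, each additional signal leaves the posterior on $z$ unchanged. It is also independent of $\mathbf a$ given $z$ as a signal of its player. So the agent's posterior on $(\omega,\mathbf a)$ is the one induced by his recommendation alone.

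**Sufficiency in the semi-private case.** Apply the same construction separately to $x$ conditioned on each profile $\rho$ of positive probability, and publish $\mathbf a$. Constraint (3) gives (4) for each conditional distribution.

Given $\rho$, the joint action is independent of the world and the players' signals. For an available proposal, $w_\delta(\rho)$ is a positive constant. So the expectation in (1) again has the sign of the corresponding score, and the same conclusions follow.

**Values and running time.** The equivalence just proved, together with compactness, gives the statements about infeasibility, $\lim_{\varepsilon\to0}\mathrm{OPT}_\varepsilon$, and $0$-stable policies.

It remains to bound the number of shapes and $|\Pi|$. We have $|P|\ge\prod_T(|T|+1)\ge n$. For each type $T$, there are at most $(|T|+1)^{|A|^2}$ ways to assign counts to its roles. The same bound holds for choosing at most one agent per role. So there are at most $|P|^{|A|^2}$ shapes, and $|\Pi|\le|P|^{2|A|^2}$. In a normal-form game, there are at most $|A|^{2n}=|P|^2$ proposals altogether.

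In either case the LP and $\Pi$ have polynomial size and can be listed in polynomial time, for every $d$. Solving the LP and applying Theorem 4.2 with $\gamma=\varepsilon^2/(4n^2)$ gives the stated bounds on time and rounds. ∎
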